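# How Deep Must the Inner Loop Be? Minimax Generalization of Overparameterized Gradient-Based Meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based meta-learners see each training task only through a few gradients or Hessian-vector products. We determine the statistical price of this restriction in overparameterized mixed linear regression with Gaussian inputs. For each $k$ we find, up to constant factors, the smallest meta excess risk attainable by *any* algorithm that queries each task in $k$ adaptive rounds. A task with $n$ samples is worth one Gaussian observation of the optimal initialization with noise variance $\min\{s_{k-1}/n,\ s_{2k-1}\}$, where $s_j$ follows an explicit scalar recursion. The two terms come from different algorithms, and either can be the smaller. Under power-law spectra and small label noise, every additional round saves a polynomial factor in the number of tasks. In that regime $\Theta(\log\log n)$ rounds are necessary and sufficient to match unrestricted access to the data, and we identify the leading constant.

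## 1 Introduction

Meta-learning uses many past tasks to prepare for a new one. MAML [1] and Reptile [2] do this by learning an initialization. An inner loop takes a few gradient steps on each training task, and an outer loop aggregates the results. The depth of the inner loop is the main computational cost of these methods.

Huang, Liang and Huang [3] analyzed one-step MAML trained by SGD in overparameterized mixed linear regression. In their bounds the variation between tasks acts as noise, of size $\operatorname{tr}(\Sigma\Sigma_\theta)$, where $\Sigma$ and $\Sigma_\theta$ are the data and task covariances. This noise can prevent generalization altogether. Yet it is the very variation that an inner loop is supposed to remove. An analysis of one algorithm cannot tell how much of it a better method would avoid. This raises the following question:

> *How well can **any** meta-learner generalize if it has only $k$ rounds of gradient access to each task?*

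We answer it in the model of [3] with Gaussian inputs. The learner may use arbitrary preconditioners, losses, data splits, second-order information and outer optimizers.

### 1.1 Our Contributions

- **The minimax risk at every depth.** We prove matching upper and lower bounds (Theorems 1 and 2) in terms of an *effective task noise*. They are non-asymptotic and dimension-free, and $\Sigma$ and $\Sigma_\theta$ need not commute. The lower bound covers all adaptive randomized algorithms, including those that revisit tasks.
- **A phase transition in the optimal algorithm.** One strategy adapts for $k-1$ steps and then uses a large validation set. Another obtains the effect of $2k-1$ steps on a single validation sample. The better of the two is optimal, and the task spectrum determines which it is (Proposition 2).
- **The critical depth.** For task spectrum $i^{-a}$ the bounds match uniformly in $k$ (Theorem 3). With small label noise and many tasks, the unrestricted minimax rate is reached exactly at depth $\log\log n/\log\frac a{a-1}+O(1)$.

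**Notations.** $P_A$ and $P_A^\perp$ are the projections onto a subspace $A$ and its complement. $\lambda_i(C)$ is the $i$-th largest eigenvalue of $C$, taken to be zero beyond the dimension. $\|\cdot\|$ is the Euclidean or operator norm, $\|w\|_C^2=w^\top Cw$, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is given in each statement.

## 2 Related Work

**Statistical theory for MAML-type approaches.** The closest work is [3]. Other analyses of particular algorithms in mixed linear regression treat the adaptation learning rate [4], the train-validation split [5] and benign overfitting [6]. Convergence of multi-step MAML is studied in [7].

**Lower bounds for meta-learning.** The statistical lower bounds in [8, 9] place no limit on access to the data. The oracle lower bounds in [10] concern the optimization of a worst-case personalized objective by span-restricted methods. To our knowledge, no earlier result determines the statistical risk as a function of the number of rounds per task.

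**First-order methods on random data.** For a single task, [11, 12] prove that Bayes approximate message passing is optimal among general first-order methods, for a fixed number of iterations in the proportional limit. Our recursion $s_j$ is, up to constants, its state evolution for a Gaussian prior. Matrix-vector lower bounds for linear systems appear in [13, 14]. These results concern the solution of one problem. We must instead control the information that arbitrarily many transcripts carry about a shared mean, and the term $s_{2k-1}$ has no counterpart in them.

**Borrowed techniques.** We use adaptive Gaussian conditioning [15] and the classical representation of a Student density as a Gaussian scale mixture. Our algorithm combines a Reptile-type outer loop [2], preconditioned inner steps [16] and the averaging of debiased estimates [17]. Doubling the accuracy of one linear functional by an adjoint computation is a standard idea in numerical analysis [18].

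## 3 Preliminary

### 3.1 Meta Learning Formulation

There are $T$ training tasks. Task $t$ holds data $X_t\in\mathbb R^{n\times d}$ and $y_t\in\mathbb R^n$. A **round** of width $p$ on task $t$ has two halves.

1. *Forward.* The learner submits $p$ points $w\in\mathbb R^d$. It receives the vectors $X_tw$ and the labels $y_t$.
2. *Backward.* It then submits $p$ vectors $b\in\mathbb R^n$ and receives the vectors $X_t^\top b$.

A learner has **depth** $k$ if it spends at most $k$ rounds on each task. It may interleave the tasks freely. Its queries and its output $\hat\omega$ are arbitrary measurable functions of the earlier replies and a random seed.

One round of width one yields a minibatch gradient of any loss, or a Hessian-vector product of the squared loss. Thus one-pass joint training has depth $1$. With $\ell$ inner steps, Reptile has depth $\ell$, first-order MAML has depth $\ell+1$, and MAML has depth $2\ell+1$.

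### 3.2 Task and Data Distributions

**Mixed linear regression.** The rows of $X_t$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The labels are $y_t=X_t\theta_t+\sigma\xi_t$, with $\xi_t\sim\mathcal N(0,I_n)$ and $\sigma>0$. The $\theta_t$ are i.i.d. and independent of the inputs and noise. Their law belongs to the class $\mathcal P$ defined by
$$\theta^*:=\mathbb E\theta_t,\qquad \|\theta^*\|\le R,\qquad \operatorname{Cov}(\theta_t)\preceq\Sigma_\theta .$$
The learner knows $\Sigma,\Sigma_\theta,\sigma$ and $R$. The **task spectrum** $v_1\ge v_2\ge\cdots$ consists of the eigenvalues of $V=\Sigma^{1/2}\Sigma_\theta\Sigma^{1/2}$.

**Meta excess risk.** Suppose a test task is adapted by one gradient step of size $\beta$ on $m$ samples. As shown in [3], the meta excess risk of $\omega$ is $\frac12\|\omega-\theta^*\|_H^2$, where
$$H=(I-\beta\Sigma)^2\Sigma+\tfrac{\beta^2}{m}\big(\Sigma^3+\operatorname{tr}(\Sigma^2)\Sigma\big).$$
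If $|\beta|\operatorname{tr}\Sigma\le1/2$, then $\Sigma/4\preceq H\preceq3\Sigma$. We therefore study
$$\mathfrak M_{k,p}=\inf_{\text{depth }k,\ \text{width }p}\ \sup_{\mathcal P}\ \mathbb E\|\hat\omega-\theta^*\|_\Sigma^2 .$$
We write $\mathfrak M_\infty$ for the minimax risk with unrestricted access to the data.

**Whitening.** In the algorithm, in Section 3.3 and in the proofs, we replace $X_t$ by $Z_t=X_t\Sigma^{-1/2}$ and every parameter $\theta$ by $\Sigma^{1/2}\theta$. Then $Z_t$ is standard Gaussian, the risk is Euclidean, $\operatorname{Cov}(\theta_t)\preceq V$, and $\|\Sigma^{-1/2}\theta^*\|\le R$. Let $U_D$ project onto the top $D$ eigenvectors of $\Sigma$.

**Algorithm 1.** The inputs are a dimension $D$, batch sizes $n_j$, and projections $\Pi_1\preceq\dots\preceq\Pi_\ell$ onto leading eigenvectors of $V$. Appendix B specifies them. Start from $\omega_0=\bar\theta_0=0$. For $t=1,\dots,T$:

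1. Split task $t$ into batches of sizes $n_1,\dots,n_\ell$ and a validation set. Let $g_j$ and $g_{\rm val}$ be the gradients of half the mean squared error on these sets.
2. Define $w_0=\omega_{t-1}$ and $w_j=w_{j-1}-\Pi_jg_j(w_{j-1})$.
3. Form one of two readouts, where $(z_0,y_0)$ is a single validation sample:
$$\text{(I)}\quad \ell=k-1,\qquad \tilde\theta_t=w_\ell-g_{\rm val}(w_\ell);$$
$$\text{(II)}\quad \ell=2k-1,\qquad \tilde\theta_t=w_0-\Pi_\ell\, g_1(w_0)+(I-\Pi_\ell)z_0\,(y_0-z_0^\top w_\ell).$$
4. Set $\bar\theta_t=\bar\theta_{t-1}+\frac2{t+1}(\tilde\theta_t-\bar\theta_{t-1})$ and $\omega_t=U_{D_t}\bar\theta_t$, where $D_t=\min\{D,\lfloor t/24\rfloor\}$.

The output is $\omega_T$. Readout II needs $w_\ell$ only through the scalar $z_0^\top w_\ell$, which can be computed in $k$ rounds (Lemma 1).

### 3.3 Connection to a Gaussian Estimation Problem

Call a learner *complete* if, in every round, it also submits $y_t$ and the new vectors $Z_tw$ as backward queries. Completion only adds information, and it uses at most $2p+1$ backward vectors per round. By padding, we may assume that every task receives exactly $k$ rounds.

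Let $A_t\subset\mathbb R^d$ and $B_t\subset\mathbb R^n$ be the spans of the forward and backward queries to task $t$. For a complete learner, $B_t$ contains $y_t$ and $Z_tA_t$.

**Proposition 1 (Gaussian likelihood).** *After a complete learner has finished, reveal for each task the number*
$$\zeta_t=\frac{\chi^2_{n-\dim B_t}}{\sigma^2+\|P_{A_t}^\perp\theta_t\|^2},$$
*using fresh independent chi-square variables, with $\chi_0^2=0$. As a function of $(\theta_1,\dots,\theta_T)$, the likelihood of the augmented transcript is proportional to*
$$\prod_t\exp\Big(-\frac{\|P_{B_t}(y_t-Z_t\theta_t)\|^2}{2\sigma^2}-\frac{\zeta_t}2\|P_{A_t}^\perp\theta_t\|^2\Big).$$

One extra scalar per task thus makes the likelihood of an arbitrary adaptive interaction exactly Gaussian. Its precision in $\theta_t$ is
$$\Lambda_t=\zeta_tP_{A_t}^\perp+\sigma^{-2}Z_t^\top P_{B_t}Z_t. \tag{1}$$

## 4 Main Results

We first bound the minimax risk for general spectra. We then examine the effects of task diversity and of depth.

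### 4.1 Performance Bounds

**Definition 1 (Effective task noise).** Let $\phi(\tau)=\sigma^2+\sum_i\min\{v_i,\tau\}$, and define the nonincreasing sequence
$$s_0=\sigma^2+\operatorname{tr}(\Sigma\Sigma_\theta),\qquad s_j=\phi(s_{j-1}/n).$$
The *effective task noise* at depth $k$ is
$$\varepsilon_k=\min\{s_{k-1}/n,\ \ s_{2k-1}\}.$$

We also set
$$\Psi(x)=\min_{0\le D\le d}\{Dx+R^2\lambda_{D+1}\}.$$
This is the usual rate for estimating $\theta^*$ from one observation in white Gaussian noise of variance $x$.

**Theorem 1 (Upper Bound).** *Let $n\ge8k^2$. Algorithm 1, with the better readout, has depth $k$ and width at most $2$, and shows that*
$$\mathfrak M_{k,2}\le C_k\Big[\Psi\Big(\frac{\varepsilon_k}T\Big)+\frac{R^2\operatorname{tr}\Sigma+s_0}{T}\Big],$$
*where $C_k$ depends only on $k$. Readout I has width $1$ and attains this bound with $s_{k-1}/n$ in place of $\varepsilon_k$.*

**Remark 1.** Up to constants, $s_j$ bounds the loss left on a task after $j$ suitably preconditioned steps. The noise factor in [3] corresponds to the starting value $s_0$. Readout I averages about $n$ samples with noise $s_{k-1}$. Readout II uses one sample with noise $s_{2k-1}$.

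The lower bound requires the tasks to vary in more directions than the learner can query.

**Assumption 1.** $0<v_1\le\kappa\,v_{N+1}$, where $N=(3p+1)k+9$.

**Theorem 2 (Lower Bound).** *Under Assumption 1, for all $n,T,d,\sigma$ and $R$,*
$$\mathfrak M_{k,p}\ge c\Big[\Psi\Big(\frac{\varepsilon_k}T\Big)-\frac{2s_0}T\Big],$$
*where $c>0$ depends only on $k,p,\kappa$. The bound already holds for Gaussian task distributions.*

**Remark 2.** The two branches of $\varepsilon_k$ correspond to the two terms of (1). The first term is controlled by how close the forward queries can come to $\theta_t$. The second is controlled by how well the backward queries can cancel the task-specific part of the labels. Both obey the recursion of Definition 1. The first runs forward through the rounds and the second runs backward, which produces the index $2k-1$.

A normalization takes care of the terms of order $1/T$.

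**Assumption 2.** There is a vector $u$ with $\|u\|\le R$, $uu^\top\preceq\Sigma_\theta$ and $R^2\operatorname{tr}\Sigma+s_0\le K\|u\|_\Sigma^2$.

**Corollary 1 (Minimax risk).** *Under Assumptions 1 and 2, for $p\ge2$ and $n\ge8k^2$,*
$$\mathfrak M_{k,p}\asymp\frac{s_0}T+\Psi\Big(\frac{\min\{s_{k-1}/n,\ s_{2k-1}\}}{T}\Big),$$
*with constants depending only on $k,p,\kappa,K$.*

### 4.2 The Effects of Task Diversity

For logarithmically decaying data spectra, [3, Proposition 2] finds a level of task diversity above which MAML with a constant outer step size has non-vanishing risk. In that example $s_0=\operatorname{polylog}(T)$. Since $\Psi(x)\le2R\sqrt{x\operatorname{tr}\Sigma}$, Theorem 1 gives vanishing risk there already at depth one. That transition therefore belongs to the algorithm. The minimax risk has a different transition, which power laws exhibit.

**Assumption 3 (Power laws).** $\lambda_i\asymp i^{-q}$ and $v_i\asymp i^{-a}$ for $i\le d$, with $q,a>1$. Moreover $R\asymp1$, $\sigma\le1$, $d\ge T+n^2$, and Assumption 2 holds.

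For example, $\Sigma_\theta=I$ gives $a=q$. Put
$$\rho=1-\frac1a,\qquad x_j=(a-1)(1-\rho^j),\qquad \mu_j=\sigma^2+n^{-x_j},\qquad \mu_\infty=\sigma^2+n^{1-a}.$$

**Proposition 2 (Phase transition).** *Under Assumption 3, $s_j\asymp\mu_j$ for each fixed $j$ and large $n$. If $\sigma^2\le n^{1-a}$, then $s_{2k-1}$ is smaller than $s_{k-1}/n$ by a power of $n$ if and only if*
$$a\rho^k(1-\rho^k)>1 .$$
*Otherwise $\varepsilon_k\asymp s_{k-1}/n$. The condition fails for every $k$ when $a\le4$, and it holds for $a=5$, $k=2$.*

For $a\le4$, a purely first-order method of width one is therefore optimal, and Hessian-vector products cannot improve its rate. For steeper spectra, one very well predicted sample can be worth polynomially more than the whole validation set.

### 4.3 On the Role of Inner Loop Depth

For power laws the constants can be made independent of the depth.

**Theorem 3 (Depth scaling law).** *Fix $p\ge2$ and let Assumption 3 hold. For all $n\ge n_0$, $T\ge1$ and $k\ge1$,*
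$$\mathfrak M_{k,p}\asymp\frac1T+\Big(\frac{\min\{\mu_{k-1}/n,\ \mu_{2k-1}\}}T\Big)^{\frac q{q+1}},\qquad \mathfrak M_\infty\asymp\frac1T+\Big(\frac{\mu_\infty}{nT}\Big)^{\frac q{q+1}}.$$
*The constants and $n_0$ depend only on $p,q,a$ and the constants in Assumption 3.*

The number of tasks needed for a small target risk is thus proportional to the effective task noise. For $a=2$ and $\sigma^2\le1/n$, depths $1,2,3,\dots$ give the factors $n^{-1},n^{-3/2},n^{-7/4},\dots$, and unrestricted access gives $n^{-2}$.

**Corollary 2 (Critical depth).** *In Theorem 3, let $\sigma^2\le n^{1-a}$, $T\ge n^{aq}$ and $n\to\infty$. Then $\mathfrak M_{k,p}=O(\mathfrak M_\infty)$ if and only if*
$$k\ \ge\ \frac{\log\log n}{\log\frac a{a-1}}-O(1).$$

## 5 Conclusions

We have characterized the generalization of the best gradient-based meta-learner at every inner-loop depth. Task diversity enters through one scalar recursion, which $k$ rounds can advance $k-1$ times for a whole validation set or $2k-1$ times for one sample. Under power laws and small label noise no fixed depth is rate-optimal, while doubly logarithmic depth is.

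# Appendix

We use three standard facts about standard Gaussian matrices $Z$ with $n$ rows.

**(G1)** Suppose $Z$ is observed through adaptively chosen products $Zw$ and $Z^\top b$, with query spans $A$ and $B$. Given the observations, $P_B^\perp ZP_A^\perp$ has the law of $P_B^\perp\tilde ZP_A^\perp$ for an independent copy $\tilde Z$. Independent matrices queried in an interleaved way remain conditionally independent. This follows by induction on the queries, because orthogonal components of a Gaussian vector are independent; see [15].

**(G2)** For deterministic $C\succeq0$ and $r\ge1$, the $L^r$ norm of $\|ZCZ^\top\|$ is at most $c_r(n\|C\|+\operatorname{tr}C)$. This follows from $\mathbb E\|ZC^{1/2}\|\le\sqrt{n\|C\|}+\sqrt{\operatorname{tr}C}$ and Gaussian concentration [19, Propositions 10.1 and 10.3].

**(G3)** If $Z$ is $n\times2n$ with $n\ge4$, then $\mathbb P\big(\|Z^\dagger\|\ge\frac{e\sqrt{2n}}{n+1}x\big)\le x^{-(n+1)}$ for $x\ge1$ [19, Proposition 10.4]. Hence $\|1/\lambda_{\min}(ZZ^\top)\|_{L^2}\lesssim1/n$.

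## A Proof of Proposition 1

Fix the seed. Let $\mathbb Q$ be the law under which all $Z_t$ and $y_t$ are independent and standard Gaussian. Up to factors that depend only on the observed $y_t$, the true law has density $\prod_t\exp(-\|y_t-Z_t\theta_t\|^2/2\sigma^2)$ with respect to $\mathbb Q$. The likelihood of the transcript is the conditional $\mathbb Q$-expectation of this product given the transcript. By (G1), applied conditionally on the labels, it factorizes over tasks. We drop the index $t$.

For each $\theta$, the transcript determines $P_B(y-Z\theta)$. Since $B$ contains $y$ and $ZA$,
$$P_B^\perp(y-Z\theta)=-P_B^\perp ZP_A^\perp\theta .$$
By (G1) this vector is conditionally $\mathcal N(0,\|P_A^\perp\theta\|^2P_B^\perp)$. Put $n'=n-\dim B$ and $S=\sigma^2+\|P_A^\perp\theta\|^2$. The Gaussian integral shows that the likelihood is proportional to
$$\exp\big(-\|P_B(y-Z\theta)\|^2/2\sigma^2\big)\,S^{-n'/2}.$$

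If $n'=0$, we are done. Otherwise the conditional density of $\zeta$ is proportional to $S^{n'/2}\zeta^{n'/2-1}e^{-\zeta S/2}$, with a normalizing constant that does not depend on $\theta$. Multiplying the two expressions cancels the powers of $S$ and gives the claim. ∎

## B Analysis for Upper Bound (Theorem 1)

### B.1 Preliminaries

Take
$$n_j=\Big\lfloor \frac n{2(\ell-j+1)(\ell-j+2)}\Big\rfloor,\qquad j=1,\dots,\ell .$$
These sizes are nondecreasing and sum to at most $n/2$. Since $n\ge8k^2$ and $\ell\le2k-1$, they satisfy $n_j\ge n/(4(\ell-j+2)^2)$. Define
$$\bar s_0=s_0,\qquad \bar\tau_j=4\bar s_{j-1}/n_j,\qquad \bar s_j=\phi(\bar\tau_j).$$
Let $\Pi_j$ project onto the eigenvectors of $V$ with $v_i>\bar\tau_j$, and let $r_j$ be its rank.

By induction, $\bar s_j$ and $\bar\tau_j$ are nonincreasing, so the projections are nested. From $r_j\bar\tau_j\le\bar s_j\le\bar s_{j-1}$ we get $r_j\le n_j/4$. Moreover,
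$$\bar s_j\le\phi\big(16(\ell-j+2)^2\,\bar s_{j-1}/n\big). \tag{2}$$
Since $\phi(c\tau)\le c\phi(\tau)$ for $c\ge1$, it follows that $\bar s_j\le C_ks_j$.

**Lemma 1 (Depth).** *Readout I uses $k$ rounds of width $1$. Readout II uses $k$ rounds of width $2$.*

*Proof.* Readout I evaluates $k$ minibatch gradients.

For Readout II, let $(Z_{(j)},y_{(j)})$ be batch $j$. Define the adjoint vectors
$$\psi_\ell=z_0,\qquad \psi_{j-1}=\psi_j-Z_{(j)}^\top Z_{(j)}\Pi_j\psi_j/n_j .$$
The update for $w_j$ gives
$$\psi_j^\top w_j=\psi_{j-1}^\top w_{j-1}+y_{(j)}^\top Z_{(j)}\Pi_j\psi_j/n_j. \tag{3}$$
Given $\psi_j$, one forward and one backward query yield $\psi_{j-1}$ and the last term of (3).

Round $1$ obtains $g_1(w_0)$, hence $w_1$. It also obtains $z_0$, by a backward query at a coordinate vector. Round $i=2,\dots,k$ computes $w_i$ and $\psi_{2k-i}$ in parallel. After round $k$ both $w_k$ and $\psi_k$ are known. Summing (3) over $j=k+1,\dots,2k-1$ gives $z_0^\top w_\ell$. ∎

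### B.2 Bounding the Inner Loop

**Lemma 2.** *Fix $w_0$ and put $e=\|w_0-\theta^*\|^2$. Both readouts satisfy $\mathbb E\tilde\theta=\theta^*$. For every orthogonal projection $P$ of rank $D'$,*
$$\mathbb E\|P(\tilde\theta-\theta^*)\|^2\le a_0+D'(\bar\varepsilon+6e).$$
*Here $(a_0,\bar\varepsilon)=(s_0,\ 4\bar s_{k-1}/n)$ for Readout I, and $(a_0,\bar\varepsilon)=(9k^2s_0,\ 2\bar s_{2k-1})$ for Readout II.*

*Proof.* On a fresh batch of size $n'$, the gradient at $w$ is $w-\theta+\eta$. Given $w$ and $\theta$, the noise $\eta$ has mean zero, and the Gaussian fourth-moment formula gives
$$\operatorname{Cov}(\eta)=\frac{(\sigma^2+\|w-\theta\|^2)I+(w-\theta)(w-\theta)^\top}{n'}\preceq\frac{2(\sigma^2+\|w-\theta\|^2)}{n'}I. \tag{4}$$

Let $L_j=\sigma^2+\mathbb E\|w_j-\theta\|^2$. Because the projections are nested,
$$w_j-\theta=(I-\Pi_j)(w_0-\theta)-\Pi_j\eta_j .$$
Hence
$$L_j\le\sigma^2+\sum_{i>r_j}v_i+e+\frac{2r_j}{n_j}L_{j-1}.$$
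We have $L_0\le s_0+e$, $2r_j/n_j\le1/2$, and $\bar s_j=\sigma^2+\sum_{i>r_j}v_i+4r_j\bar s_{j-1}/n_j$. Induction gives $L_j\le\bar s_j+2e$.

Readout I equals $\theta-\eta_{\rm val}$. By (4), its projected mean squared error is at most $\operatorname{tr}V+4D'L_\ell/n$, which proves the claim.

Readout II equals $\theta-\Pi_\ell\eta_1-(I-\Pi_\ell)\eta_0$, where $\eta_0$ is the gradient noise of the sample $(z_0,y_0)$ at $w_\ell$. The vectors $\theta-\theta^*,\eta_1,\eta_0$ are successive martingale differences, so their contributions add.

- The first contributes at most $\operatorname{tr}V\le s_0$.
- The second contributes at most $2(s_0+e)\min\{r_\ell,D'\}/n_1\le8k^2s_0+2D'e$, since $r_\ell/n_1\le(\ell+1)^2=4k^2$.
- The third contributes at most $2D'(\bar s_\ell+2e)$. ∎

### B.3 Proof of Theorem 1

Let $e_t=\mathbb E\|\omega_t-\theta^*\|^2$. The outer update gives $\bar\theta_t=\sum_{i\le t}\frac{2i}{t(t+1)}\tilde\theta_i$. By Lemma 2, the vectors $\tilde\theta_i-\theta^*$ are martingale differences, and
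$$e_t\le R^2\lambda_{D_t+1}+\sum_{i\le t}\frac{4i^2}{t^2(t+1)^2}\big(a_0+D\bar\varepsilon+6D_te_{i-1}\big).$$

The coefficients in this sum total at most $2/(t+1)$. Also $6D_t\le t/4$, and $\lambda_{D_t+1}\le\lambda_{D+1}+24\operatorname{tr}\Sigma/(t+1)$. With $\Delta=24R^2\operatorname{tr}\Sigma+2a_0+2D\bar\varepsilon$, we obtain
$$e_t\le R^2\lambda_{D+1}+\frac\Delta{t+1}+\frac1{t(t+1)^2}\sum_{i\le t}i^2e_{i-1}.$$

We claim that $e_t\le2R^2\lambda_{D+1}+2\Delta/(t+1)$. This holds at $t=0$, since $e_0\le R^2\lambda_1\le\Delta$. If it holds before time $t$, the last term of the display is at most $R^2\lambda_{D+1}+\Delta/(t+1)$, which closes the induction.

Choosing $D$ to attain $\Psi(\bar\varepsilon/T)$ gives
$$e_T\le4\Psi(\bar\varepsilon/T)+(48R^2\operatorname{tr}\Sigma+4a_0)/T. \tag{5}$$
The theorem follows from Lemma 1, the bound $\bar s_j\le C_ks_j$, and $\Psi(cx)\le c\Psi(x)$ for $c\ge1$. ∎

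## C Analysis for Lower Bound (Theorem 2)

Throughout this section the learner is complete and $\theta_t\sim\mathcal N(\theta^*,V)$.

### C.1 Reduction to the Information in One Task

Integrate $\theta_t$ out of the likelihood in Proposition 1. The result is the exponential of a quadratic function of $\theta^*$. Task $t$ contributes the precision $J(\Lambda_t)$, where
$$w^\top J(\Lambda)w=\min_z\big\{\|w+V^{1/2}z\|_\Lambda^2+\|z\|^2\big\}.$$
This formula shows that $J$ is monotone, and that $J(c\Lambda)\preceq cJ(\Lambda)$ for $c\ge1$.

**Lemma 3.** *Let $L\ge1$ and $\varepsilon>0$. Suppose that $\mathbb E[\operatorname{tr}(U_DJ(\Lambda_t))\mid\theta^*]\le LD/\varepsilon$ for all $t$, all $\theta^*$ and all $n\le D\le d$. Then the worst-case risk of the learner is at least*
$$\frac{\Psi(\varepsilon/T)-2n\varepsilon/T}{384L}.$$

*Proof.* Put $f(D)=\min\{D\varepsilon/T,\ R^2\lambda_D\}$. Let $D_*$ be the largest $D\le d$ with $D\varepsilon/T\le R^2\lambda_D$, or zero if there is none. Evaluating the objective in $\Psi$ at $D_*$ gives $\Psi(\varepsilon/T)\le2\max_Df(D)$.

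If this maximum is attained at some $D<n$, the claimed bound is nonpositive. Otherwise fix a maximizer $D\ge n$. Put $r^2=f(D)$ and $\delta=1/(48L)$, and give $\theta^*$ the prior $\mathcal N(0,\nu U_D)$ with $\nu=\delta r^2/D$.

Given the augmented transcript, $\theta^*$ is Gaussian on the range of $U_D$, with precision $\nu^{-1}I+\sum_tU_DJ(\Lambda_t)U_D$. A positive definite $D\times D$ matrix $M$ satisfies $\operatorname{tr}M^{-1}\ge D^2/\operatorname{tr}M$. Together with Jensen's inequality, this bounds the Bayes risk below by
$$\frac{D}{\nu^{-1}+LT/\varepsilon}\ge\frac{r^2}{\delta^{-1}+L}\ge\frac{\delta r^2}2 .$$

Every point of the ball of radius $r$ in the range of $U_D$ is an admissible mean. Project the learner's output onto this ball, which does not increase the loss when $\theta^*$ lies in it. The event $\|\theta^*\|>r$ then contributes at most
$$4\,\mathbb E\|\theta^*\|^4/r^2\le12\delta^2r^2\le\delta r^2/4$$
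to the average risk. So the worst-case risk over the ball is at least $\delta r^2/4$. ∎

Now condition on $\theta^*$, the seed, and the data of all tasks other than $t$. What remains is a deterministic complete $k$-round strategy on one task with $\theta\sim\mathcal N(\theta^*,V)$. All bounds below are uniform over such strategies and over $\theta^*$.

We drop $t$, and now write $A_j,B_j$ for the spans after $j$ rounds. Thus $\dim A_j\le pj$ and $\dim B_j-\dim B_{j-1}\le2p+1$. For $\tau>0$ define
$$M_\tau=\tau(V+\tau I)^{-1},\qquad C_\tau=VM_\tau,\qquad F_\tau=\min_{b\in B_k,\ \|b\|=1}\big(\sigma^2+\|Z^\top b\|_{C_\tau}^2\big).$$
The matrix $C_\tau$ is nondecreasing in $\tau$, and
$$\tfrac12\min\{v_i,\tau\}\le\lambda_i(C_\tau)\le\min\{v_i,\tau\}.$$

Let $G=Z^\top O$, where the columns of $O$ form an orthonormal basis of the current backward span. By (1), after any positive number of rounds,
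$$\Lambda\preceq(1+\tau\zeta)\Lambda^{(\tau)},\qquad \Lambda^{(\tau)}:=\tau^{-1}I+\sigma^{-2}GG^\top. \tag{6}$$

**Lemma 4 (Information decomposition).** *If $\dim B_k\le b_0$ and $D\ge n$, then for every $\tau>0$, with an absolute constant,*
$$\mathbb E\operatorname{tr}(U_DJ(\Lambda))\lesssim D\,\big(1+\tau\|\zeta\|_{L^4}\big)\big(\tau^{-1}+b_0\|1/F_\tau\|_{L^2}\big).$$

*Proof.* For a fixed matrix $G$, $\Lambda^{(\tau)}$ is the precision of the pair of observations $\theta+\mathcal N(0,\tau I)$ and $G^\top\theta+\mathcal N(0,\sigma^2I)$. The first has law $\mathcal N(\theta^*,V+\tau I)$. Given the first, $\theta$ has covariance $C_\tau$, and its mean depends on $\theta^*$ through $M_\tau\theta^*$. This gives the algebraic identity
$$J(\Lambda^{(\tau)})=(V+\tau I)^{-1}+M_\tau G(\sigma^2I+G^\top C_\tau G)^{-1}G^\top M_\tau .$$
With (6), we get
$$\operatorname{tr}(U_DJ(\Lambda))\le(1+\tau\zeta)\big(D/\tau+b_0\|ZM_\tau U_D\|^2/F_\tau\big).$$
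By (G2), the $L^4$ norm of $\|ZM_\tau U_D\|^2$ is $O(n+D)=O(D)$. Apply Hölder's inequality with exponents $4,4,2$. ∎

It remains to bound $\zeta$ and $1/F_\tau$. Both bounds use the following estimate.

**Lemma 5 (Small-ball estimate).** *Let $\Xi$ be a standard Gaussian matrix with at most $m$ columns, and let $C\succeq0$. Then*
$$\big\|1/\lambda_{\min}(\sigma^2I+\Xi^\top C\,\Xi)\big\|_{L^4}\le\frac{K_m}{\sigma^2+\sum_{i>m+8}\lambda_i(C)},$$
*where $K_m$ depends only on $m$.*

*Proof.* We may assume that $\Xi$ has exactly $m$ columns and that $C$ is diagonal with nonincreasing entries. Group the rows of $\Xi$ into consecutive blocks of size $m+8$. Let $X_l$ be the least eigenvalue of the Gram matrix of block $l$, and let $c_l=\lambda_{l(m+8)}(C)$. Then
$$\lambda_{\min}(\sigma^2I+\Xi^\top C\,\Xi)\ge\sigma^2+\sum_lc_lX_l .$$

Each diagonal entry of an inverse Gram matrix has law $1/\chi_9^2$. Bounding $1/X_l$ by the trace gives $\mathbb EX_l^{-4}\le m^4\,\mathbb E(\chi_9^2)^{-4}<\infty$. By convexity of $x^{-4}$,
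$$\mathbb E\Big(\sigma^2+\sum_lc_lX_l\Big)^{-4}\le\Big(\sigma^2+\sum_lc_l\Big)^{-4}\max\{1,\mathbb EX_1^{-4}\}.$$
Finally, $(m+8)\sum_lc_l\ge\sum_{i>m+8}\lambda_i(C)$. ∎

Put $N_j=(3p+1)j+9$ and
$$\phi_j(\tau)=\sigma^2+\sum_{i>N_j}\min\{v_i,\tau\}.$$
Under Assumption 1, each omitted term is at most $\kappa\min\{v_{N+1},\tau\}$. Therefore
$$\phi_j(\tau)\ge\phi(\tau)/(1+N\kappa)\qquad\text{for } j\le k. \tag{7}$$

### C.2 Bounding the Forward Queries

Let $S_j=\sigma^2+\|P_{A_j}^\perp\theta\|^2$ and $h_j=1/\|S_j^{-1}\|_{L^4}$. Let $\zeta_j$ be the auxiliary variable of Proposition 1 for the first $j$ rounds. Since $\mathbb E(\chi_n^2)^4\le105n^4$,
$$\|\zeta_j\|_{L^4}\le4n/h_j. \tag{8}$$

**Lemma 6 (Forward recursion).** *There is an absolute constant $c_0>0$ such that, for all $\tau>0$ and $1\le j<k$,*
$$h_1\ge c_0\phi_1(\infty),\qquad h_{j+1}\ge\frac{c_0\,\phi_{j+1}(\tau)}{1+n\tau/h_j}.$$

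*Proof.* Condition on the first $j$ rounds and on $\zeta_j$. By Proposition 1, $\theta$ is Gaussian, with some mean $\hat\theta$ and covariance
$$\Gamma=V^{1/2}(I+V^{1/2}\Lambda V^{1/2})^{-1}V^{1/2}.$$
By (6) and the Woodbury identity, $(1+\tau\zeta_j)\Gamma$ dominates $C_\tau$ minus a positive semidefinite matrix of rank at most $\dim B_j$.

The conditioning determines the subspace $A'=A_{j+1}+\mathbb R\hat\theta$, and
$$S_{j+1}\ge\sigma^2+\|P_{A'}^\perp(\theta-\hat\theta)\|^2 .$$
The last term is a quadratic form in a standard Gaussian vector, with matrix $\Gamma^{1/2}P_{A'}^\perp\Gamma^{1/2}$. By interlacing, the $i$-th eigenvalue of this matrix is at least
$$\frac{\lambda_{i+\dim A'+\dim B_j}(C_\tau)}{1+\tau\zeta_j}.$$

We have $\dim A'+\dim B_j+9\le N_{j+1}$. So Lemma 5 with $m=1$ bounds the conditional $L^4$ norm of $S_{j+1}^{-1}$ by $2K_1(1+\tau\zeta_j)/\phi_{j+1}(\tau)$. Take the unconditional $L^4$ norm and use (8).

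For $h_1$, the subspace $A_1$ is deterministic, and the same argument applies with $\hat\theta=\theta^*$ and $\Gamma=V$. ∎

Under Assumption 1, take $\tau=s_{j-1}/n$ at step $j$ and use (7). Induction gives
$$h_k\ge c(k,p,\kappa)\,s_{k-1}. \tag{9}$$

### C.3 Bounding the Backward Queries

Put $\tau_i=s_{i-1}/n$. This sequence is nonincreasing, and $\phi(\tau_i)=s_i$.

**Lemma 7 (Backward recursion).** *Under Assumption 1, $\|1/F_{\tau_k}\|_{L^2}\le C(k,p,\kappa)/s_{2k-1}$.*

*Proof.* Constants in this proof depend on $k,p,\kappa$. Define norms on $\mathbb R^n$ by
$$|b|_i^2=\sigma^2\|b\|^2+\|Z^\top b\|_{C_{\tau_i}}^2 .$$
They are nonincreasing in $i$. We pair round $j$ with the level $i=2k-j$, so that $k\le i\le2k-1$.

*Step 1: earlier rounds cannot cancel a new reply.* Let $\mathcal G_j$ be generated by $\theta$, the label noise, and all replies through the forward half of round $j$. The subspace $B_j$ is $\mathcal G_j$-measurable. Let $O_j$ be an orthonormal basis of $B_j\cap B_{j-1}^\perp$.

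Write $C=C_{\tau_i}$, and let $Q$ project onto the orthogonal complement of
$$C^{1/2}\big(A_j+\mathbb R\theta+Z^\top B_{j-1}\big).$$
Define
$$Y_j=\lambda_{\min}\big(\sigma^2I+O_j^\top ZC^{1/2}QC^{1/2}Z^\top O_j\big),$$
with $Y_j=s_i$ if $B_j=B_{j-1}$. Since $QC^{1/2}Z^\top$ vanishes on $B_{j-1}$,
$$|b'+b''|_i^2\ge Y_j\|b''\|^2\qquad\text{for } b'\in B_{j-1},\ b''\in B_j\cap B_{j-1}^\perp. \tag{10}$$

Given $\theta$ and the label noise, observing $y$ is the same as observing $Z\theta$. So (G1) applies with the spans $A_j+\mathbb R\theta$ and $B_{j-1}$. The matrix $QC^{1/2}$ is $\mathcal G_j$-measurable and vanishes on the first span. Hence, given $\mathcal G_j$, the matrix $QC^{1/2}Z^\top O_j$ has the law of $QC^{1/2}\Xi$, where $\Xi$ is standard Gaussian with at most $2p+1$ columns.

The projection $Q$ removes at most $pj+1+(2p+1)(j-1)$ dimensions. Adding $2p+9$ gives $N_j$. Interlacing, Lemma 5 and (7) now yield
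$$\mathbb E\big[(s_i/Y_j)^4\mid\mathcal G_j\big]\lesssim1. \tag{11}$$

*Step 2: later rounds have limited effect.* Let $W_j=\sigma^2+\|ZC_{\tau_i}Z^\top\|$, so that $|b|_i^2\le W_j\|b\|^2$ for every $b$. By (G2),
$$\|W_j\|_{L^{4k}}\lesssim n\tau_i+s_i\le2s_{i-1}. \tag{12}$$

*Step 3: recursion from the last round to the first.* Let the unit vector $b\in B_k$ attain $F=F_{\tau_k}$. Decompose it as $b=\sum_jb_j$, with $b_j\in B_j\cap B_{j-1}^\perp$. Put $\gamma_j=\|b_j+\dots+b_k\|$ and $\gamma_{k+1}=0$.

Since $i\ge k$, we have $|b|_i^2\le F$. By (10) and the triangle inequality,
$$\sqrt{Y_j}\,\|b_j\|\le|b_1+\dots+b_j|_i\le\sqrt F+\sqrt{W_j}\,\gamma_{j+1}.$$
Therefore
$$\gamma_j^2\le\gamma_{j+1}^2+2(F+W_j\gamma_{j+1}^2)/Y_j .$$

Set $\alpha_j=\gamma_j^2s_{2k-j}/F$. Since $s_i\le s_{i-1}$, the last inequality implies
$$\alpha_j\le\alpha_{j+1}+\frac{2s_i}{Y_j}\Big(1+\alpha_{j+1}\frac{W_j}{s_{i-1}}\Big),$$
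and hence
$$1+\alpha_j\le(1+\alpha_{j+1})\Big(1+\frac{2s_i}{Y_j}\Big)\Big(1+\frac{W_j}{s_{i-1}}\Big).$$
As $\alpha_{k+1}=0$ and $\alpha_1=s_{2k-1}/F$, we conclude that
$$\frac{s_{2k-1}}F\le\prod_{j=1}^k\Big(1+\frac{2s_{2k-j}}{Y_j}\Big)\cdot\prod_{j=1}^k\Big(1+\frac{W_j}{s_{2k-j-1}}\Big).$$

The variables $Y_1,\dots,Y_{j-1}$ are $\mathcal G_j$-measurable. So (11) and the tower property bound the first product in $L^4$. Hölder's inequality and (12) bound the second product in $L^4$. Their product is therefore bounded in $L^2$. ∎

### C.4 Proof of Theorem 2

Apply Lemma 4 with $\tau=s_{k-1}/n$ and $b_0=(2p+1)k$. By (8), (9) and Lemma 7, for $D\ge n$,
$$\mathbb E\operatorname{tr}(U_DJ(\Lambda))\lesssim D\Big(\frac n{s_{k-1}}+\frac1{s_{2k-1}}\Big)\le\frac{2D}{\varepsilon_k}.$$
Lemma 3 and the bound $n\varepsilon_k\le s_0$ complete the proof. ∎

### C.5 Proof of Corollary 1

Work in the original coordinates. Take $\theta_t=(\pm T^{-1/2}+\xi'_t)u$, with one common unknown sign and i.i.d. standard Gaussian $\xi'_t$. Both laws belong to $\mathcal P$.

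Even if all the $\theta_t$ are revealed, every test of the sign has average error at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Rounding an estimator to the nearer of the two means gives such a test. Therefore
$$\mathfrak M_{k,p}\ge\mathfrak M_\infty\ge\frac{\|u\|_\Sigma^2}{7T}\ge\frac{s_0}{7KT}. \tag{13}$$
Combining (13) with Theorem 2 gives the lower bound.

Since $\|u\|_\Sigma^2\le\operatorname{tr}V\le s_0$, Assumption 2 gives $R^2\operatorname{tr}\Sigma\le Ks_0$. Theorem 1 then gives the upper bound. ∎

## D Proofs for Section 4.2

Under Assumption 3, comparison with an integral gives
$$\phi(\tau)\le\sigma^2+C\tau^\rho\qquad\text{for all }\tau>0. \tag{14}$$
Keeping only the indices $N_j<i\le\tau^{-1/a}$ gives
$$\phi(\tau)\ge\phi_j(\tau)\ge\sigma^2+c\tau^\rho\qquad\text{if }\ 2N_j+2\le\tau^{-1/a}\le d. \tag{15}$$

We have $x_j=\rho(1+x_{j-1})$. Also, by the weighted AM–GM inequality,
$$(\sigma^2/n)^\rho=(\sigma^2)^\rho(n^{1-a})^{1-\rho}\le\mu_\infty .$$
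These two facts imply
$$\mu_j\le\sigma^2+(\mu_{j-1}/n)^\rho\le2\mu_j. \tag{16}$$

**Proof of Proposition 2.** We have $s_0\asymp\mu_0$. If $s_{j-1}\asymp\mu_{j-1}$, then $n^{-a}\lesssim s_{j-1}/n\lesssim1/n$. Since $d\ge n^2$, (15) applies for large $n$, and (14)–(16) give $s_j\asymp\mu_j$.

If $\sigma^2\le n^{1-a}$, then $\mu_j\asymp n^{-x_j}$. Hence
$$\frac{s_{2k-1}}{s_{k-1}/n}\asymp n^{1+x_{k-1}-x_{2k-1}}=n^{1-a\rho^k(1-\rho^k)}.$$
Finally, $a\rho^k(1-\rho^k)\le a/4$ always, and this quantity equals $1.152$ for $a=5$, $k=2$. ∎

## E Proofs for Section 4.3

### E.1 Proof of Theorem 3

For $x\le1$,
$$\Psi(x)+1/T\asymp x^{q/(q+1)}+1/T. \tag{17}$$
When $x^{-1/(q+1)}\le d$, this follows by balancing $Dx$ against $(D+1)^{-q}$. Otherwise $\Psi(x)\le dx\le x^{q/(q+1)}\le d^{-q}\le1/T$.

Fix $k_0$ with $(a-1)\rho^{k_0-1}\le1/2$. For $k<k_0$, the theorem follows from Corollary 1, Proposition 2 and (17). For $k\ge k_0$ we have
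$$\mu_{k-1}\le\sqrt n\,\mu_\infty, \tag{18}$$
so the minimum in the theorem equals $\mu_{k-1}/n$.

*Upper bound for $k_0\le k\le\log n$.* Use Readout I, and let $E_j=\max\{1,\bar s_j/\mu_j\}$. By (2), (14) and (16),
$$E_j\le C(\ell-j+2)^2E_{j-1}^\rho$$
for a constant $C\ge1$. Hence
$$\log E_\ell\le\log E_0+\sum_{i\ge0}\rho^i\log\big(C(i+2)^2\big),$$
which is bounded independently of $\ell$. So $\bar s_{k-1}\lesssim\mu_{k-1}$. Now apply (5) and (17).

*Lower bound for $k_0\le k\le\log n$.* We first show by induction that $h_j\ge c_*n^{-x_{j-1}}$ for $j\le k$, with a constant $c_*\le1$ independent of $j$. For $j=1$ this follows from Lemma 6 if $c_*$ is small.

For the inductive step, take $\tau=c_*n^{-1-x_{j-1}}$. Then $n\tau/h_j\le1$ and
$$n^{1/a}\le\tau^{-1/a}\le c_*^{-1/a}n .$$
Since $N_k=O(\log n)$ and $d\ge n^2$, (15) applies for large $n$. Lemma 6 gives $h_{j+1}\ge c'c_*^\rho n^{-x_j}$, with $c'$ independent of $c_*$ and $j$. Choosing $c_*\le(c')^a$ closes the induction. Since also $h_k\ge\sigma^2$, we obtain $h_k\gtrsim\mu_{k-1}$.

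Next, for any $\tau\ge n^{-a}$ we have $\lambda_{2n}(C_\tau)\gtrsim n^{-a}$. Restricting $Z$ to the top $2n$ eigenvectors of $V$ and using (G3) gives
$$\|1/F_\tau\|_{L^2}\lesssim\min\{\sigma^{-2},n^{a-1}\}\le2/\mu_\infty. \tag{19}$$
This holds whatever the subspace $B_k$ is.

Apply Lemma 4 with $\tau=\mu_{k-1}/n$. By (8), (18) and (19),
$$\mathbb E\operatorname{tr}(U_DJ(\Lambda))\lesssim D\Big(\frac n{\mu_{k-1}}+\frac k{\mu_\infty}\Big)\lesssim\frac{Dn}{\mu_{k-1}}.$$
Lemma 3, (13) and (17) give the lower bound.

*Unrestricted access and $k>\log n$.* Unrestricted access is one round of width $n$ with $B=\mathbb R^n$, so that $\zeta=0$. Apply Lemma 4 with $\tau=\mu_\infty/n$ and $b_0=n$. By (19), the expected trace is $O(Dn/\mu_\infty)$. Lemma 3, (13) and (17) give the stated lower bound on $\mathfrak M_\infty$.

For $k>\log n$,
$$\mathfrak M_\infty\le\mathfrak M_{k,p}\le\mathfrak M_{\lfloor\log n\rfloor,p}.$$
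Since $\rho^{\log n}\log n\to0$, we have $\mu_{\lfloor\log n\rfloor-1}\asymp\mu_\infty$. The two ends of this chain therefore have the same order, which proves the remaining claims. ∎

### E.2 Proof of Corollary 2

When $T\ge n^{aq}$, the second term dominates in both rates of Theorem 3. With $\sigma^2\le n^{1-a}$,
$$\Big(\frac{\mathfrak M_{k,p}}{\mathfrak M_\infty}\Big)^{\frac{q+1}q}\asymp\min\big\{n^{(a-1)\rho^{k-1}},\ n^{1+(a-1)\rho^{2k-1}}\big\}.$$
The second entry is at least $n$. So the ratio is bounded exactly when $\rho^k\log n=O(1)$, which is the stated condition. ∎

## F Discussions on Assumptions

**Spectral assumptions.** Assumption 1 holds with a finite $\kappa$ whenever $V$ has rank greater than $N$, and it restricts only the first $N+1$ eigenvalues. Assumption 2 is used only to match the terms of order $1/T$. Theorem 1 needs neither.

**Known covariances and Gaussian inputs.** Giving the learner $\Sigma$ and $\Sigma_\theta$ strengthens the lower bounds. Algorithm 1 uses them to build its preconditioners, and we do not analyze the cost of learning them. Gaussian inputs are essential to the exact identity in Proposition 1. The upper bound needs only two moments of the task distribution.

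**Width one.** The lower bounds also hold for $p=1$, and Readout I matches them whenever $\varepsilon_k\asymp s_{k-1}/n$. This includes every spectrum with $\sigma^2\ge s_0/n$, and it suffices for Corollary 2. When $s_{2k-1}\ll s_{k-1}/n$, our matching algorithm needs width two, and we do not determine the optimal rate at width one.
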